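# Stopping Random Forests for Generalization on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to optimize the error and the feature cost of a forest whose trees share acquired features. We give a randomized rule, BudgetStop, for evaluating a forest. For any bounded Lipschitz loss and arbitrary feature costs, its test error plus weighted cost exceeds the forest's value on the $N$ training examples by at most $\tilde O(\sqrt{D/N})$, with high probability. This holds simultaneously for all forests, of any size, whose trees come from a fixed family of $e^D$ trees. The best forest can therefore be matched at the rate needed to learn one tree, which is optimal in the worst case up to logarithms. An average budget can be met at the same rate with no overshoot.

Changing the evaluation rule is necessary in general. Any algorithm that outputs a pruning of a $T$-tree forest can need $\Omega(T)$ examples to reach a fixed accuracy. For the absolute loss, any algorithm that outputs a forest of bounded depth, however grown, has worst-case excess risk $\Omega(N^{-1/3})$. The results are statistical: we give no faster method for the empirical optimization.

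## 1 Introduction

When features must be computed, measured or bought at prediction time, a predictor is judged by its error and by its average acquisition cost. Nan, Wang and Saligrama [1] showed that random forests suit this setting, because a feature acquired for one tree is free for all the others. Their algorithm, BudgetPrune, prunes the trees jointly to minimize a sample estimate of error plus cost.

The quantity of interest, however, is error plus cost on new examples. For the error there is a classical guarantee: margin bounds do not depend on the number of trees $T$ [5]. Cost behaves differently. The prediction is an *average* over the trees, while the acquired features are a *union*, so a tree of weight $1/T$ can force a purchase on its own. A jointly optimized forest may contain many trees that look free only because the examples on which they are expensive were not sampled. Forests with more trees than examples do arise: the Scene15 experiment of [1] prunes 500 trees using costs from 300 validation examples.

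We determine the sample complexity of this problem up to logarithmic factors. Table 1 summarizes the results.

| The learner outputs | Worst-case excess of error $+\ \lambda\cdot$cost | Setting |
|---|---|---|
| a pruning of a $T$-tree forest | $\Omega(1)$ until $N=\Omega(TD)$ | vote, mean tree, squared or absolute error |
| a forest of constant depth | $\tilde\Theta((D/N)^{1/3})$ | absolute loss, bounded total cost |
| a forest run by BudgetStop | $\tilde O(\sqrt{D/N})$ | bounded Lipschitz loss, any costs |
| any predictor | $\Omega(\sqrt{D/N})$ | classical [18] |

*Table 1: Here $D$ measures the complexity of one tree and $\lambda$ weighs cost against error. The tildes hide powers of $\ln N$.*

The main points are the following.

(**i**) BudgetStop draws trees from the forest one at a time. A feature first requested by the $t$-th draw is charged $\sqrt t$ times its cost against a random allowance, and evaluation stops when the allowance runs out. Features used by few trees tend to be requested late and are the most likely to be refused. The advice of [1] to discard rarely used features is thus applied separately to each test example.

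(**ii**) The rule has no trained parameters. On every example its expected loss plus weighted cost is at most that of the forest plus $\tilde O(N^{-1/2})$ (Lemma 3.1).

(**iii**) Its error and its cost both generalize at the rate of a single tree (Theorem 3.2). It can be appended to any training or pruning method, including BudgetPrune. For a forest grown on separate data, the bound depends only on the average size of the pruned trees.

(**iv**) Training alone cannot replace the rule. Theorem 5.1 covers every pruning algorithm. For the absolute loss, Theorem 5.2 covers every algorithm that outputs a shallow forest.

**Related Work:** Budgeted tree ensembles are built in [1, 2, 3] by optimizing costs measured on a sample. Generalization bounds for budgeted cascades [4] grow with the number of stages. Bounds independent of ensemble size [5, 6] concern the loss alone. We know of no earlier such bound for a cost that depends on the example and is shared between trees.

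The closest work is that of Reyzin [7], who samples members of an ensemble at prediction time to save features; see also [8]. Theorem 5.2 shows that drawing a fixed number of trees cannot give the optimal rate in general. Sequential voting rules [9, 10] stop when the vote is settled, whereas ours stops on the basis of what it has spent. Other recent work bounds the loss of ensembles reduced to a given size [11] and of early-exit networks [12], or shows that a binding budget can force a square-root rate [13].

Our proofs use several known ideas. Approximating an ensemble by a sample of its members goes back to Maurey and underlies [5]. We use PAC-Bayesian bounds [14], chained across scales in the spirit of [15]. The exponential density of the allowance comes from randomized ski rental [16], tuned to lose almost nothing against a given strategy as in [17]. The new step is a stopping rule that keeps the chaining increments of the cost small at almost no loss in the objective.

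## 2 Learning with Resource Constraints

Examples $(x,y)$ are drawn from an unknown distribution. There are finitely many features, and feature $k$ has cost $c_k\ge0$. Predictions lie in a convex subset $\mathcal A$ of a Euclidean space, scaled to have diameter at most 1. The loss $\ell(a,y)$ takes values in $[0,1]$ and is $L$-Lipschitz in $a$, with $L\ge1$. It need not be convex.

Let $\mathcal H$ be a finite family of decision trees with leaf values in $\mathcal A$, fixed before the sample is drawn. A *forest* is a probability distribution $\rho$ on $\mathcal H$. It predicts $f_\rho(x)=\sum_h\rho(h)h(x)$. Its cost $C(\rho,x)$ is the total cost of the distinct features met by $x$ in the trees of positive weight.

For a possibly randomized predictor $g$, let $\mathrm{err}(g)$ and $\mathrm{cost}(g)$ be its expected loss and expected cost. The objective of [1] is

$$R_\lambda(g)=\mathrm{err}(g)+\lambda\,\mathrm{cost}(g),\qquad\lambda\ge0. \tag{1}$$

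Hats denote the same quantities averaged over a sample of $N\ge2$ independent examples. We always take the expectation over the predictor's own randomness.

For classification, $\mathcal A$ is the probability simplex with the Euclidean norm divided by $\sqrt2$. The margin of $a$ is $m=a_y-\max_{y'\ne y}a_{y'}$. For $0<\gamma\le1$, the ramp loss $\min\{1,\max\{0,1-m/\gamma\}\}$ has $L=2/\gamma$. It lies between the misclassification indicator and the indicator of $m<\gamma$. Our upper bounds therefore control the error of the vote in terms of margin errors, as in [5].

**Our approach:** We leave training unrestricted and change how the forest is evaluated. We show that the change is almost harmless on each example, and then that the modified predictors obey a uniform deviation bound.

## 3 Stopping with Costs

Throughout, $\sigma=3L\sqrt{\ln(2N)}$ and $J=\lceil\log_2N\rceil$, and $A_0$ is a fixed point of $\mathcal A$. We write $\rho^\lambda$ for the following predictor.

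---
**Algorithm 1: BudgetStop**

**During training:** obtain a forest $\rho$ by any method.

**During prediction:** given an example $x$,

1. Draw $U$ uniformly from $(0,1)$. Set the allowance $\tau=\max\{0,\ln(NU)\}$ and the bill $\Phi=0$.
2. For $t=1,\dots,2^J$, draw $h_t\sim\rho$ independently and route $x$ through $h_t$.
   - At a node whose feature $k$ has not been acquired, add $\lambda c_k\sqrt t/\sigma$ to $\Phi$. If now $\Phi>\tau$, return $A_{t-1}$ without acquiring $k$. Otherwise acquire $k$.
   - On reaching a leaf, set $A_t=\frac1t\sum_{i\le t}h_i(x)$.
3. Return $A_{2^J}$.

---

The bill is only a bookkeeping device. The cost actually paid is the sum of $c_k$ over the acquired features. It never exceeds $C(\rho,x)$, and $\lambda$ times it never exceeds $\sigma\ln N$.

**Stopping error:** In the analysis we draw all $2^J$ trees in advance, so that every $A_t$ is defined. For fixed $\rho$ and $x$, let $\mathcal E$ be the event

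$$L\,\|A_t-f_\rho(x)\|\le\frac{\sigma}{\sqrt{t+1}}\qquad\text{for all }0\le t\le2^J. \tag{2}$$

The inequality is trivial for $t=0$. For $t\ge1$, the norm has mean at most $t^{-1/2}$ and changes by at most $1/t$ when one draw changes. Put $u=\sqrt{\ln(2N)}\ge1$. By McDiarmid's inequality, the norm exceeds $(1+u)/\sqrt t$ with probability at most $e^{-2u^2}=(2N)^{-2}$. Since $(1+u)/\sqrt t\le3u/\sqrt{t+1}$ and $2^J<2N$, we get $\Pr(\mathcal E^c)\le1/(2N)$.

**Stopping cost:** The rule does not know which features the remaining draws will request. The law of $\tau$ is chosen so that the expected saving pays for the expected extra error in every case.

**Lemma 3.1.** *For every forest $\rho$, every $\lambda\ge0$ and every example $(x,y)$, the expected loss plus $\lambda$ times the expected cost of $\rho^\lambda$ on $(x,y)$ is at most*

$$\ell(f_\rho(x),y)+\lambda C(\rho,x)+3\sigma/\sqrt N.$$

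**Proof.** Condition on draws for which $\mathcal E$ holds; $\tau$ is independent of them. List, as $i=1,\dots,n$, the purchases with $\lambda c_k>0$ that would be made if the rule never stopped. If purchase $i$ is of feature $k$ and occurs in draw $t$, put

$$w_i=\lambda c_k,\qquad a_i=\sigma/\sqrt t,\qquad \Phi_i=\sum_{l\le i}w_l/a_l .$$

Let $Q(v)=\min\{1,e^v/N\}$, so that $\Pr(\tau<v)=Q(v)$ for $v>0$. Set $q_0=0$ and $q_i=Q(\Phi_i)$ for $i\ge1$. Purchase $i$ is made with probability $1-q_i$, and the rule stops exactly there with probability $q_i-q_{i-1}$.

By (2), stopping at purchase $i$ gives loss at most $\ell(f_\rho(x),y)+a_i$. Never stopping gives loss at most $\ell(f_\rho(x),y)+\sigma/\sqrt N$. The conditional objective is therefore at most

$$\ell(f_\rho(x),y)+\frac{\sigma}{\sqrt N}+\sum_ia_i(q_i-q_{i-1})+\sum_iw_i(1-q_i).$$

The function $Q$ is continuous and nondecreasing, and $Q'\le Q$ except at one point. Hence $Q(v')-Q(v)\le Q(v')(v'-v)$ for $v\le v'$. This gives $a_i(q_i-q_{i-1})\le w_iq_i$ for $i\ge2$. Since $Q(0)=1/N$, it also gives $a_1q_1\le w_1q_1+\sigma/N$. The two sums thus total at most $\sum_iw_i+\sigma/N\le\lambda C(\rho,x)+\sigma/N$.

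Off $\mathcal E$, the objective is at most $1+\lambda C(\rho,x)$. Finally, $\sigma/\sqrt N+\sigma/N+1/(2N)\le3\sigma/\sqrt N$. ∎

**Putting it together:** We can now state the main result.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Fix $\lambda\ge0$, $\delta\in(0,1)$ and a prior $\pi$ of full support on $\mathcal H$, and let*

$$\varepsilon(\rho)=C_0\,L\,\ln^2\!N\,\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\ln(2/\delta)}{N}} .$$

*With probability at least $1-\delta$, every forest $\rho$ satisfies*

$$\mathrm{err}(\rho^\lambda)\le\widehat{\mathrm{err}}(\rho^\lambda)+\varepsilon(\rho),\qquad\lambda\,\mathrm{cost}(\rho^\lambda)\le\lambda\,\widehat{\mathrm{cost}}(\rho^\lambda)+\varepsilon(\rho), \tag{3}$$

*and*

$$R_\lambda(\rho^\lambda)\le\widehat R_\lambda(\rho)+3\varepsilon(\rho). \tag{4}$$

The right side of (4) is the sample objective of the forest evaluated in the ordinary way. The term $\varepsilon(\rho)$ has no explicit dependence on the number of trees, the number of features, the costs or $\lambda$.

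The proof is in Appendix 6.1. Its idea is to group the draws into dyadic blocks. What happens in block $j$ depends on $2^j$ trees, so it has complexity $2^j\,\mathrm{KL}(\rho\|\pi)$. The factor $\sqrt t$ in the bill limits the weighted spending in that block to about $2^{-j/2}$. These two effects cancel, and there are only $J+1$ blocks.

**Corollary 3.3 (pruning).** *Let a forest of $T$ equally weighted trees, with a prediction at each node, be grown independently of the sample. Fix $\lambda$. With probability at least $1-\delta$, every joint pruning $\rho$ of its trees satisfies*

$$R_\lambda(\rho^\lambda)\le\widehat R_\lambda(\rho)+3C_0L\ln^2\!N\sqrt{\frac{\bar n(\rho)+\ln(2/\delta)}{N}},$$

*where $\bar n(\rho)$ is the average number of nodes in a pruned tree.*

**Proof.** Let $\mathcal H$ consist of the pairs (tree index, pruning of that tree). The prior picks an index uniformly and then descends from the root, collapsing each internal node it reaches with probability $1/2$. A pruning with $n$ nodes has prior mass at least $2^{-n}/T$. Hence $\mathrm{KL}(\rho\|\pi)\le\bar n(\rho)\ln2$. ∎

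**Corollary 3.4 (learning).** *Let $D\ge\max\{1,\ln|\mathcal H|\}$. Let $\hat\rho$ minimize $\widehat R_\lambda$ to within $\eta$ over a fixed set $\mathcal F$ of forests, for instance all of them. Then*

$$\mathbb E\,R_\lambda(\hat\rho^\lambda)\le\inf_{\rho\in\mathcal F}R_\lambda(\rho)+\eta+O\big(L\ln^2\!N\sqrt{D/N}\big).$$

**Proof.** With the uniform prior, $\mathrm{KL}(\rho\|\pi)\le D$. Integrate the tail bound (4) over $\delta$. Then use $\mathbb E\,\widehat R_\lambda(\hat\rho)\le R_\lambda(\rho)+\eta$ for each $\rho\in\mathcal F$. ∎

For example, consider all trees with at most $n$ nodes, built from $F$ candidate splits, for $M$ classes. A tree with class distributions at its leaves is an average of trees with the same splits and one class per leaf. So $D=n\ln(F+M+1)$ covers every forest of such trees, of every size and with every weighting.

## 4 A Budget-Certifying Algorithm

Suppose we must guarantee $\mathrm{cost}\le B$ for a given $B>0$. Rare and very expensive examples can make the sample cost of an ordinary forest misleading. For BudgetStop, (3) supplies a valid upper bound. For a sufficiently large absolute constant $C_1$, let

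$$\Lambda=\{2^{-j}/B:0\le j\le J\},\qquad\varepsilon=C_1L\ln^2\!N\sqrt{\frac{\ln|\mathcal H|+\ln(N/\delta)}{N}} .$$

Take any set $\mathcal F$ of forests, possibly chosen using the sample. The *candidates* are:

- the predictors $\rho^\lambda$ with $\rho\in\mathcal F$ and $\lambda\in\Lambda$, each with *certified cost* $\widehat{\mathrm{cost}}(\rho^\lambda)+\varepsilon/\lambda$;
- the constant predictor $A_0$, with certified cost 0.

Consider predictors that run a randomly chosen candidate and have average certified cost at most $B$. Among them, let $\hat g$ minimize $\widehat{\mathrm{err}}$ to within $\varepsilon$. This is a linear program with one budget constraint, so a mixture of two candidates suffices.

**Theorem 4.1.** *With probability at least $1-\delta$ we have $\mathrm{cost}(\hat g)\le B$, and*

$$\mathrm{err}(\hat g)\le\widehat{\mathrm{err}}(\rho)+8\varepsilon\quad\text{for every }\rho\in\mathcal F\text{ with }\widehat{\mathrm{cost}}(\rho)\le B .$$

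*If $\mathcal F$ is the set of all forests on $\mathcal H$, then with probability at least $1-2\delta$ we have in addition*

$$\mathrm{err}(\hat g)\le\inf\{\mathrm{err}(\rho):\mathrm{cost}(\rho)\le B\}+8\varepsilon .$$

The proof is in Appendix 6.2. No bound on the ratio of the feature costs to $B$ is needed.

## 5 Lower Bounds

We now compare three kinds of output. Learners may be randomized and have unlimited computing power. The proofs are in Appendices 6.3–6.5.

**Arbitrary predictors:** Suppose a class of binary classifiers shatters $D\ge2$ points and $N$ is at least a constant multiple of $D$. Then every learner has expected excess error $\Omega(\sqrt{D/N})$ for some distribution [18]. Apply this to the $2^D$ trees that split on one free $D$-valued feature. With binary labels, the absolute loss of a prediction in $[0,1]$ is the error of a randomized classifier. So the dependence on $D$ and $N$ in Corollary 3.4 is optimal up to the factor $\ln^2N$.

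**Prunings:** For binary labels we consider four error measures:

- the error of the vote that averages the leaf distributions;
- the mean error of the individual trees, which BudgetPrune optimizes;
- the squared loss of the averaged prediction;
- the absolute loss of the averaged prediction.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for every integer $D\ge1$ and every even $T\ge1/c_0$. There is a forest of $T$ trees with $5D+1$ nodes each, in which one feature has $\lambda c_k=1/40$ and the others are free. For each of the four error measures, any learner that maps $N\le c_0TD$ examples to a pruning $\hat\rho$ of this forest satisfies, for some distribution,*

$$\mathbb E\,R_\lambda(\hat\rho)\ge\min_{\text{prunings }\rho}R_\lambda(\rho)+c_0 .$$

*Under this distribution, the prediction stored at each node is the true class probability at that node.*

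The difficulty is therefore entirely in estimating cost. Corollary 3.3 applies to the same forest with no dependence on $T$.

**Shallow forests:** A learner might avoid Theorem 5.1 by dropping trees, changing weights or growing new trees. The next theorem allows all three.

**Theorem 5.2.** *There are absolute constants $c_1,C_2>0$ such that the following holds for the absolute loss on $\mathcal A=[-\frac12,\frac12]$. Let $D\ge1$, $d\ge3$ and $N\ge C_2d^2D$ be integers. There is a family $\mathcal H$ of depth-3 trees with $\ln|\mathcal H|\le D+\ln(4N)$, in which one feature has $\lambda c_k\le1$ and the others are free. Consider any learner that outputs a forest $\hat\rho$ of arbitrary trees of depth at most $d$, not necessarily from $\mathcal H$, with leaf values in $\mathcal A$. For some distribution,*

$$\mathbb E\,R_\lambda(\hat\rho)\ge\min_{\rho\text{ on }\mathcal H}R_\lambda(\rho)+c_1\Big(\frac{D}{d^4N}\Big)^{1/3}.$$

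For fixed $D$, this is polynomially worse than Corollary 3.4 whenever $d\le N^{a}$ for a constant $a<1/8$. By averaging, the bound also applies to predictors that draw a random forest before seeing the example.

For constant depth and bounded total cost, the exponent $1/3$ is exact. Under the same cost assumption there is no such gap for the squared loss.

**Proposition 5.3.** *Suppose $\lambda\sum_kc_k\le1$ and $D\ge\max\{1,\ln|\mathcal H|\}$. Some learner that outputs a forest on $\mathcal H$ has expected excess $\tilde O(L(D/N)^{1/3})$ over the best forest on $\mathcal H$. For the squared loss $\ell(a,y)=\|a-y\|^2$ with $y\in\mathcal A$, some such learner has expected excess $\tilde O(\sqrt{D/N})$.*

### 5.1 Discussion & Concluding Comments

(**i**) *Ensemble size.* Once features have costs, adding trees can cause overfitting even when every node prediction is correct. BudgetStop restores the classical guarantee that only the complexity of one tree matters.

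(**ii**) *Computation.* The rule makes fewer than $2N$ draws and need evaluate each distinct tree only once. Guarantees for empirical optimization transfer to new examples through (4). We do not give an efficient algorithm for minimizing $\widehat R_\lambda$.

(**iii**) *What remains open.* We do not know whether the factor $\ln^2N$ can be removed. Our guarantee for the vote involves a margin. The separation in Theorem 5.2 is proved only for the absolute loss, and we do not determine the best rate of ordinary forests for the squared loss with unbounded costs.

## 6 Appendix

### 6.1 Proof of Theorem 3.2

Let $X_j\ge0$, for $0\le j\le J$, be bounded functions of an example and of the first $2^j$ trees of a sequence $h_1,\dots,h_{2^J}$. They may not depend on $\rho$ or on the sample. Write $P$ and $\hat P$ for the population and sample averages over examples. Write $\langle\cdot\rangle_\rho$ for the average over independent draws from $\rho$.

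Fix $j$, $s>0$ and $\delta'\in(0,1)$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, each fixed sequence of trees satisfies

$$\mathbb E\exp\Big(Ns(P-\hat P)X_j-\tfrac12Ns^2PX_j^2\Big)\le1 .$$

Average this over $\pi^{\otimes2^j}$ and apply Markov's inequality. Then use the change-of-measure inequality $\langle G\rangle_\rho\le2^j\,\mathrm{KL}(\rho\|\pi)+\ln\langle e^G\rangle_\pi$, valid for any function $G$ of $2^j$ trees. With probability at least $1-\delta'$, all $\rho$ satisfy

$$\langle(P-\hat P)X_j\rangle_\rho\le\frac s2\langle PX_j^2\rangle_\rho+\frac{2^j\,\mathrm{KL}(\rho\|\pi)+\ln(1/\delta')}{sN}. \tag{5}$$

**Lemma 6.1.** *Suppose that $\sum_j2^jX_j^2\le V$ always, where $V>0$. With probability at least $1-\delta$, all $\rho$ satisfy*

$$\sum_{j=0}^J\langle(P-\hat P)X_j\rangle_\rho\le\sqrt{\frac{2V(J+1)\big(2\,\mathrm{KL}(\rho\|\pi)+2+\ln(2/\delta)\big)}{N}} .$$

**Proof.** For each integer $k\ge1$, put $K_k=2k+\ln(2/\delta)$ and $\theta_k=\sqrt{2(J+1)K_k/(VN)}$. Apply (5) to every pair $(j,k)$ with $s=2^j\theta_k$ and $\delta'=\delta2^{-k-j-1}$. These failure probabilities sum to at most $\delta$.

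Given $\rho$, take $k=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1$. Since $j+1\le2^j$, the numerator in (5) is at most $2^jK_k$. Summing over $j$ gives the bound

$$\frac{\theta_kV}{2}+\frac{(J+1)K_k}{\theta_kN}=\sqrt{\frac{2V(J+1)K_k}{N}} .$$

Finally, $k\le\mathrm{KL}(\rho\|\pi)+1$. ∎

We apply the lemma twice, each time with $\delta/2$. Given $\tau$ and the drawn trees, the run of Algorithm 1 does not depend on $\rho$.

**Cost.** Let $Z_j$ be $\lambda$ times the cost paid during draws $t\in(2^{j-1},2^j]$, and let $X_j=\mathbb E_\tau Z_j$. Accepted purchases keep the bill at most $\tau\le\ln N$. Therefore

$$\sum_j2^{(j-1)/2}Z_j\le\sigma\ln N .$$

The same inequality holds for the $X_j$, so we may take $V=2\sigma^2\ln^2N$. On each example, $\sum_j\langle X_j\rangle_\rho$ is $\lambda$ times the expected cost of $\rho^\lambda$.

**Error.** Let $t^*$ be the number of completed draws, so that the output is $A_{t^*}$. Put

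$$\ell_j=\ell(A_{\min\{t^*,2^j\}},y),\qquad Y_0=\ell_0,\qquad Y_j=\ell_j-\ell_{j-1}\quad(j\ge1).$$

Then $Y_j$ depends only on $\tau$, the example and the first $2^j$ trees. Also $|Y_j|\le1$, and $\sum_jY_j$ is the loss.

Let $b_j=3\sigma2^{-j/2}$. Clearly $|Y_0|\le b_0$. For $j\ge1$ we have $Y_j=0$ unless $t^*>2^{j-1}$, and in that case both averages in $Y_j$ have index at least $2^{j-1}$. By (2), $|Y_j|\le2\sigma2^{-(j-1)/2}\le b_j$ on $\mathcal E$.

Let $\bar Y_j$ be $Y_j$ clipped to $[-b_j,b_j]$, and let $X_j=b_j+\mathbb E_\tau\bar Y_j\in[0,2b_j]$. We may take $V=36\sigma^2(J+1)$. Clipping has no effect on $\mathcal E$. So on each example, $\sum_j(\langle X_j\rangle_\rho-b_j)$ is within $(J+1)/(2N)$ of the expected loss of $\rho^\lambda$.

In both cases $V(J+1)=O(L^2\ln^4N)$, and Lemma 6.1 gives (3). Choose $C_0$ large enough that also $\varepsilon(\rho)\ge3\sigma/\sqrt N$. Adding the two inequalities in (3) and applying Lemma 3.1 to each sample point gives (4). ∎

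### 6.2 Proof of Theorem 4.1

Apply (3) with the uniform prior to each $\lambda\in\Lambda$, and apply Hoeffding's inequality to the constant predictor. With probability at least $1-\delta$, every candidate has true cost at most its certified cost, and true error at most its sample error plus $\varepsilon$. Thus $\mathrm{cost}(\hat g)\le B$, and $\mathrm{err}(\hat g)$ is at most the value of the linear program plus $2\varepsilon$.

Suppose that some $\rho\in\mathcal F$ and some number $e\ge0$ satisfy, for all $\lambda\in\Lambda$,

$$\widehat R_\lambda(\rho^\lambda)\le e+\lambda B+3\varepsilon,\qquad\lambda\,\widehat{\mathrm{cost}}(\rho^\lambda)\le\lambda B+\varepsilon. \tag{6}$$

We claim that the program has value at most $e+6\varepsilon$. Restrict it to the constant predictor and the $J+1$ predictors $\rho^\lambda$, and write $\bar c$ for certified cost. By linear programming duality, it suffices to find for every $\mu\ge0$ a candidate $g$ with

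$$\widehat{\mathrm{err}}(g)+\mu(\bar c(g)-B)\le e+6\varepsilon .$$

- If $\mu\ge1/B$, the constant predictor makes the left side at most 0.
- If $2^{-J}/B\le\mu<1/B$, take $g=\rho^\lambda$ with $\lambda\le\mu<2\lambda$. By (6), $\widehat{\mathrm{err}}(g)+\lambda(\bar c(g)-B)\le e+4\varepsilon$ and $(\mu-\lambda)(\bar c(g)-B)\le2\varepsilon$.
- If $\mu<2^{-J}/B$, take $g=\rho^\lambda$ with $\lambda=2^{-J}/B$. The left side is at most $\widehat{\mathrm{err}}(g)+\lambda\bar c(g)\le e+1/N+4\varepsilon\le e+5\varepsilon$.

This proves the claim. If $\widehat{\mathrm{cost}}(\rho)\le B$, then (6) holds with $e=\widehat{\mathrm{err}}(\rho)$. This follows from Lemma 3.1 and the fact that $\rho^\lambda$ never pays more than $\rho$. The first assertion follows.

For the second, we may assume that some forest has true cost at most $B$. Such forests form a union of closed faces of the simplex on $\mathcal H$, so there is a best one, $\rho^*$. By Lemma 3.1,

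$$R_\lambda((\rho^*)^\lambda)\le\mathrm{err}(\rho^*)+\lambda B+\varepsilon,\qquad\mathrm{cost}((\rho^*)^\lambda)\le B .$$

The loss of $(\rho^*)^\lambda$ lies in $[0,1]$, and $\lambda$ times its cost lies in $[0,\sigma\ln N]$. By Hoeffding's inequality, with probability at least $1-\delta$ both sample averages exceed their means by at most $\varepsilon$ for every $\lambda\in\Lambda$. Then (6) holds with $e=\mathrm{err}(\rho^*)$. ∎

### 6.3 Proof of Theorem 5.1

**The forest.** The free features are a cell index $b\in[D]$ and bits $u_1,\dots,u_T$. The remaining feature $z\in\{0,1\}$ has $\lambda c_z=\kappa=1/40$. The label is $y=z$, where $z$ is independent of $(b,u)$ and $\Pr(z=1)=1/4$.

Tree $t$ splits on $b$, then on $u_t$, and then, if $u_t=1$, on $z$. The leaves below a split on $z$ predict $z$, and all other nodes predict $1/4$. These are the true class probabilities.

**The distributions.** Group the trees into $T/2$ pairs. For each cell and each pair independently, mark one of the two trees uniformly at random. An example has $b$ uniform. With probability $p=\kappa/16$, all $u_t$ equal 1. Otherwise a pair is chosen uniformly, and only the bit of its marked tree in cell $b$ equals 1. We bound the excess on average over the marking, which suffices.

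Let $\psi(\phi)$ be the error, averaged over $z$, when a fraction $\phi$ of the trees predict $z$ and the rest predict $1/4$. For the four measures, with ties in the vote going to class 0, $\psi(\phi)$ equals respectively

$$\tfrac14\mathbf 1\{\phi\le\tfrac13\},\qquad\tfrac14(1-\phi),\qquad\tfrac3{16}(1-\phi)^2,\qquad\tfrac38(1-\phi).$$

Each is nonincreasing with values in $[0,\frac38]$. Each satisfies $\psi(\frac14)-\psi(\frac12)\ge2\kappa$ and, for $T\ge4$, $\psi(0)-\psi(\frac1T)\le\frac1T$.

**The comparison.** Say that a pruning *keeps* tree $t$ in cell $b$ if the corresponding split on $z$ survives. Keeping exactly the unmarked trees gives objective

$$p\big(\psi(\tfrac12)+\kappa\big)+(1-p)\psi(0).$$

Condition on the sample and on the learner's output. Fix a cell $b$ that contains $n_b$ sample points and in which the learner keeps a fraction $\phi$ of the trees. At least $\phi T-2n_b$ kept trees belong to pairs not sampled in this cell. Each is marked with conditional probability $1/2$. If marked, it causes $z$ to be bought on its own fraction $2(1-p)/T$ of the cell.

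The conditional expected excess in the cell is therefore at least

$$\Big[p\big(\psi(\phi)-\psi(\tfrac12)-\kappa\big)+(1-p)\kappa\phi\Big]-\frac{1+n_b}{T}.$$

If $\phi\le1/4$, the bracket is at least $p\kappa$. If $\phi>1/4$, it is at least $-p+\kappa/8\ge p\kappa$. Averaging over cells gives excess at least $\kappa^2/16-1/T-N/(TD)$. Take $c_0=\kappa^2/48$. ∎

### 6.4 Proof of Theorem 5.2

Set

$$p=\frac1{96d^2},\quad\kappa=\frac p8,\quad\beta=10^{-5},\quad\mu=\frac D{4N},\quad m=\Big\lceil\Big(\frac N{\beta D\sqrt p}\Big)^{2/3}\Big\rceil,\quad\Delta=\sqrt{\frac pm}.$$

For $C_2$ large enough, these choices give

$$mp\ge10^6,\qquad m\mu\le\frac12,\qquad\frac{\kappa\mu\beta m}4\ge\frac\Delta{128},\qquad\Delta\ge\frac1{\sqrt2}\Big(\frac{\beta Dp^2}N\Big)^{1/3}. \tag{7}$$

By the last inequality, it suffices to prove an excess of $\Delta/1000$.

**The distributions.** The free features are $b\in[D]$ and the bits of $u\in\{0,1\}^{2m}$. The feature $z\in\{-1,1\}$ has $\lambda c_z=\kappa$. Draw hidden bits $\theta_{b,j}$, for $b\in[D]$ and $j\in[m]$, independently with mean $\beta$. We bound the excess on average over $\theta$.

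An example has $b$ and $z$ uniform and independent. Independently of these, it is of one of two equally likely types.

- *Dense.* The $u_j$ are independent with mean $p$, and $y=z|u|/(4m)$, where $|u|=\sum_ju_j$.
- *Sparse.* Here $y=0$. An index $I$ equals each $j\in[m]$ with probability $\mu$, and equals 0 otherwise. If $I\ne0$ and $\theta_{b,I}=1$, then $u$ is the unit vector $e_I$. Otherwise $u=0$.

**A good forest.** For $j\in[2m]$ and $v\in\{0,1\}^D$, define a tree $h_{j,v}$ as follows. It splits on $b$. It then tests $u_{j+m}$ if $j\le m$ and $v_b=1$, and tests $u_j$ otherwise. If the tested bit is 0, it outputs 0. If the bit is 1, it acquires $z$ and outputs $z/2$. These trees form $\mathcal H$, and $|\mathcal H|\le2m2^D\le4N2^D$.

Let $\rho^*$ give weight $1/(2m)$ to one tree for each $j$, using $v=\theta_{\cdot,j}$ when $j\le m$ and $v=0$ otherwise. On sparse examples it has zero loss and zero cost. On dense examples its error is

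$$y-f_{\rho^*}=\frac z{4m}\sum_{j\le m}\theta_{b,j}(u_j-u_{j+m}),$$

whose second moment over $\theta$ and $u$ is at most $\beta p/(8m)$. Hence

$$2\,\mathbb E_\theta R_\lambda(\rho^*)\le\kappa+\sqrt{\beta/8}\,\Delta. \tag{8}$$

**An accurate shallow forest must buy $z$ on many sparse inputs.** Whether a forest acquires $z$ depends only on $(b,u)$.

**Lemma 6.2.** *Fix a cell $b$ and a forest of depth at most $d$ with prediction $f$. Suppose it acquires $z$ neither at $u=0$ nor at $u=e_j$ for any $j$ in a set $W$ with $|W|\ge m/2$. Then $\mathbb E|y-f|\ge\Delta/68$ over the dense examples of the cell.*

**Proof.** We construct a bounded function that correlates with $y$ more than with any tree of the forest. Let $S=\sum_{j\in W}u_j$, let $S'$ be an independent copy, and put $G=S-S'$. Then

$$\omega^2:=\mathbb EG^2=2|W|p(1-p)\ge mp/2\ge1,\qquad\mathbb EG^4\le\omega^2+3\omega^4\le4\omega^4 .$$

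Define $\varphi(u)=\mathbb E[\sin(G/\omega)\mid u]$. It is bounded by 1, has mean 0, and depends only on the bits in $W$. Changing one bit changes it by at most $1/\omega$. By symmetry and the inequality $v\sin v\ge v^2-v^4/6$,

$$\mathbb E[yz\varphi]=\frac{\mathbb E[S\varphi]}{4m}=\frac{\mathbb E[G\sin(G/\omega)]}{8m}\ge\frac\omega{24m}.$$

Now fix a tree $h$ of the forest and a leaf reachable in cell $b$. Let $r$ be the number of distinct bits of $u$ found equal to 1 on its path, and let $r_W$ count those in $W$.

If the path does not test $z$, then $\mathbb E[hz\varphi\mid\text{leaf}]=0$. Suppose it does test $z$. Then $r\ge1$, since otherwise $z$ would be acquired at $u=0$. Likewise $r=1$ implies $r_W=0$. In all cases, $r_W\le r(r-1)$.

Resampling the bits on the path restores the distribution of $u$. It changes at most $r_W+dp$ bits of $W$ in expectation. Since $|h|\le1/2$,

$$\big|\mathbb E[hz\varphi\mid\text{leaf}]\big|\le\frac{r_W+dp}{2\omega}\le\frac{r(r-1)+dp\,r}{2\omega}.$$

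For a random dense example, $r$ is stochastically dominated by a $\mathrm{Binomial}(d,p)$ variable. So $\mathbb E\,r(r-1)\le(dp)^2$ and $\mathbb E\,r\le dp$. Therefore

$$\big|\mathbb E[hz\varphi]\big|\le\frac{(dp)^2}\omega\le\frac{2d^2p\,\omega}m=\frac\omega{48m}.$$

The same bound holds for the average $f$. Hence $\mathbb E|y-f|\ge\mathbb E[(y-f)z\varphi]\ge\omega/(48m)\ge\Delta/68$. ∎

**The objective on dense examples.** If $z$ is not acquired at $u$ and $|u|\ge mp$, then the loss averaged over $z$ is at least $|u|/(4m)\ge2\kappa$. Half of this loss then covers the saving $\kappa$. By Chebyshev's inequality, $\Pr(|u|<mp)\le2/(mp)$. So in each cell, the objective of any forest on dense examples is at least

$$\kappa+\tfrac12\,\mathbb E|y-f|-\frac1{4m}. \tag{9}$$

**The learner.** Reveal to the learner the type of each sample point and, for sparse points, the index $I$. Call $(b,j)$ *seen* if some sparse sample point has cell $b$ and $I=j$. Given this information and the learner's output, every unseen $\theta_{b,j}$ still has mean $\beta$.

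Fix a cell $b$. The expected number of seen indices in it is at most $Nm\mu/(2D)=m/8$. So with probability at least $1/2$, at most $m/4$ are seen. On that event, let $W$ be the set of $j\in[m]$ for which $\hat\rho$ does not acquire $z$ at $e_j$. There are three cases.

1. The forest acquires $z$ at $u=0$. Its objective on the sparse examples of the cell is then at least $\kappa/2\ge\Delta/136$.
2. We have $|W|<m/2$. Then at least $m/4$ unseen indices of $[m]$ lie outside $W$. By (7), the conditional expected objective on sparse examples is at least $\kappa\mu\beta m/4\ge\Delta/136$.
3. Neither holds. By Lemma 6.2, the middle term of (9) is at least $\Delta/136$.

Add the dense and sparse contributions, average over cells, and subtract (8). Since $1/(4m)\le\Delta/4000$,

$$2\,\mathbb E\big[R_\lambda(\hat\rho)-R_\lambda(\rho^*)\big]\ge\frac\Delta{272}-\sqrt{\beta/8}\,\Delta-\frac\Delta{4000}\ge\frac\Delta{500}.$$

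This proves the theorem. ∎

### 6.5 Proof of Proposition 5.3

Let $\alpha=1/2$ in general and $\alpha=1$ for the squared loss, for which we may take $L=2$. Replacing a forest by $2^j$ independent draws from it raises the expected loss by at most $L2^{-\alpha j}$.

Put $\nu=(D+\ln(2N))/N$. We may assume $\nu\le1$, since the objective is at most 2. Let $J_0$ be the largest integer $j$ with $2^{j(1+\alpha)}\nu\le1$. Then $0\le J_0\le J$.

Let $\hat\rho$ minimize $\widehat R_\lambda$. Let $X_j\in[0,1]$ be $\lambda$ times the cost of the features first requested by draws $t\in(2^{j-1},2^j]$, with no stopping. Write $m_j=\langle PX_j\rangle_{\hat\rho}$ and $\hat m_j=\langle\hat PX_j\rangle_{\hat\rho}$. The learner chooses $j^*\in\{0,\dots,J_0\}$ to minimize

$$\sum_{i\le j}\hat m_i+L2^{-\alpha j},$$

and outputs the forest formed by $2^{j^*}$ draws from $\hat\rho$.

Comparing $j^*$ with $j-1$ shows that $\hat m_j\le2L2^{-\alpha j}$ for $1\le j\le j^*$. The same bound is trivial for $j=0$.

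For each $j\le J_0$, apply (5) with the uniform prior, $\delta'=2^{-j-1}/N$ and $s_j=(2^{j(1+\alpha)}\nu)^{1/2}\le1$. Use $X_j^2\le X_j$. With probability at least $1-1/N$, all $j\le j^*$ satisfy

$$m_j-\hat m_j\le s_j\hat m_j+\frac{2^{j+1}\nu}{s_j}\le4L\sqrt{2^{j(1-\alpha)}\nu}\le4L\nu^{\alpha/(1+\alpha)}.$$

Now compare $j^*$ with $J_0$, using $\sum_{i\le J_0}\hat m_i\le\lambda\,\widehat{\mathrm{cost}}(\hat\rho)$ and $2^{-\alpha J_0}\le2\nu^{\alpha/(1+\alpha)}$. Averaged over the draws, the output has objective at most

$$\mathrm{err}(\hat\rho)+\lambda\,\widehat{\mathrm{cost}}(\hat\rho)+(4J_0+6)L\nu^{\alpha/(1+\alpha)}.$$

With $\lambda=0$, Algorithm 1 never stops early, and its error is within $L/\sqrt N$ of the forest's. So (4), with $\lambda=0$ and $\delta=1/N$, gives $\mathrm{err}(\hat\rho)\le\widehat{\mathrm{err}}(\hat\rho)+\tilde O(L\sqrt\nu)$. The failure events contribute $O(1/N)$ to the expectation. Finally, $\mathbb E\,\widehat R_\lambda(\hat\rho)\le\min_\rho R_\lambda(\rho)$. ∎

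## References

[1] F. Nan, J. Wang and V. Saligrama. Pruning random forests for prediction on a budget. NIPS, 2016. arXiv:1606.05060.

[2] F. Nan, J. Wang and V. Saligrama. Feature-budgeted random forest. ICML, 2015.

[3] Z. Xu, K. Weinberger and O. Chapelle. The greedy miser: learning under test-time budgets. ICML, 2012.

[4] K. Trapeznikov and V. Saligrama. Supervised sequential classification under budget constraints. AISTATS, 2013.

[5] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[6] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

[7] L. Reyzin. Boosting on a budget: sampling for feature-efficient prediction. ICML, 2011.

[8] Y. Huang, B. Powers and L. Reyzin. Training-time optimization of a budgeted booster. IJCAI, 2015.

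[9] D. Hernández-Lobato, G. Martínez-Muñoz and A. Suárez. Statistical instance-based pruning in ensembles of independent classifiers. *IEEE TPAMI*, 2009.

[10] J. Kalman and A. Moscovich. Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237, 2026.

[11] B. Liu, R. Mazumder and P. Radchenko. Extracting interpretable models from tree ensembles: computational and statistical perspectives. arXiv:2506.20114, 2025.

[12] D. Guo, J. Wu and S. M. Yiu. When do early-exit networks generalize? A PAC-Bayesian theory of adaptive depth. arXiv:2604.15764, 2026.

[13] Z. Xu, X. Xu and D. Zhou. Prediction with foundation models under deployment budgets. arXiv:2611.12466, 2026.

[14] D. McAllester. PAC-Bayesian model averaging. COLT, 1999.

[15] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[16] A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

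[17] R. Kumar, M. Purohit and Z. Svitkina. Improving online algorithms via ML predictions. NeurIPS, 2018. arXiv:2407.17712.

[18] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
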